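# GLOBAL CONVERGENCE AND COST OF TEMPERED ADAPTIVE IMPORTANCE SAMPLING FOR LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Importance Sampling fits an importance function to an unnormalized density $f$ on $R^p$ by repeatedly matching moments. We study this iteration for normal importance functions with unrestricted mean and covariance, when the weights are raised to a power $\alpha<1$. For every log-concave $f$, the exact iteration has a single fixed point, the best normal approximation in Rényi divergence of order $\alpha$, and approaches it at a rate free of $p$.

Finite sample bounds follow when the weights are also capped and $\alpha$ is increased slowly. Suppose the median initial weight is known to be at least $e^{-\Delta}\int f$. Then a nearly best normal importance function is found with $O(\Delta^3)$ stages and $O(p^2\Delta^6)$ evaluations of $f$. These orders omit logarithms and a factor depending only on the accuracy, the final $\alpha$, and a known bound on the distance of $f$ from normality. If the normal density with the true moments has weights of relative second moment at most $K$, then the mean, the covariance and the expectation of a bounded function are obtained to accuracy $\varepsilon$, and that factor is polynomial in $K/\varepsilon$. In contrast, pooling the raw weights can fail for $e^p$ draws even when $f$ is normal.

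## 1 Introduction

### 1.1 Monte Carlo Importance Sampling

Let $f\ge0$ be a function on $R^p$ that can be evaluated, such as a likelihood times a prior. Its integral $Z$ is unknown. With $\pi=f/Z$, the quantities wanted are

$$E\varphi=\int\varphi(\theta)\pi(\theta)\,d\theta. \tag{1}$$

Importance Sampling draws points from a density $g$ and averages $\varphi$ with weights proportional to $w=f/g$.

Write $KL(q,g)=\int q\log(q/g)$. Chatterjee and Diaconis (2018) showed that about $\exp\{KL(\pi,g)\}$ draws are necessary and sufficient when $\log w$ is concentrated under $\pi$. Since $KL$ adds over independent coordinates, an importance function that is slightly wrong in every coordinate has a cost exponential in $p$.

### 1.2 The Best Normal Importance Function

Let $\mathcal G$ be the family of all nonsingular normal densities. The member $g^*$ with the mean and covariance of $\pi$ minimizes $KL(\pi,g)$. We shall also use the Rényi divergences

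$$D_\alpha(g)=-\frac1{1-\alpha}\log\int\pi^\alpha g^{1-\alpha},\qquad D^*_\alpha=\inf_{g\in\mathcal G}D_\alpha(g),\qquad 0<\alpha<1. \tag{2}$$

The number $D_\alpha^*$ is at most $KL(\pi,g^*)$, and it measures a cost that adaptation cannot remove. If $N$ points are drawn from members of $\mathcal G$, chosen sequentially in any way, then subadditivity of $x^\alpha$ shows that $(\sum w_i/NZ)^\alpha$ has expectation at most $(Ne^{-D_\alpha^*})^{1-\alpha}$. The average weight therefore falls far short of $Z$ unless $N$ is of order $e^{D_\alpha^*}$ at least.

### 1.3 Adaptive Importance Sampling

The moments of $\pi$ are unknown, so Kloek and van Dijk (1978) estimated them in stages. Oh and Berger (1989) pooled the stages to obtain a scheme meant to run without supervision. They proved consistency and asymptotic normality under uniformly bounded weights. Portier and Delyon (2018) showed, for a wide class of schemes, that the limiting variance is the same as if the limiting importance function had been known in advance.

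These results leave open how long adaptation takes. The difficulty is a circularity: a good importance function is to be found by Importance Sampling from a poor one. The purpose of this paper is to show that, for log-concave $f$, the circle can be broken at a price polynomial in the dimension and in the logarithm of the initial mismatch.

### 1.4 Preview of Results

Section 2 describes the algorithm, which tempers and caps the weights before matching moments. Section 2.4 compares it with earlier work, and section 2.5 shows that raw weights can fail for exponentially long.

The main results are in section 3. All concern log-concave $f$ and normal importance functions. Theorem 3.1 shows that $D_\alpha$ has no stationary point other than its global minimizer, and that one exact moment-matching step reduces the excess divergence by an amount free of $p$. Theorem 3.2 gives the stage sizes and the number of stages that suffice with Monte Carlo error. Theorem 3.3 makes the bound polynomial in all parameters, under a second moment condition on the weights of $g^*$ alone. No smoothness or strong concavity of $\log f$ is assumed, and the parameters are not constrained. Section 4 contains comments, and the longer proofs are in the appendix.

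## 2 Tempered Adaptive Importance Sampling

Throughout, $c$ and $C$ are positive absolute constants whose values may change. For an exponent $\alpha$, put $\beta=1-\alpha$ and $\rho=\alpha/\beta$.

### 2.1 Algorithm

**Stage 0.** Choose $g^{(0)}\in\mathcal G$, a stage size $n$, an integer $m<n$, and exponents $\alpha_1\le\alpha_2\le\cdots\le\alpha_S$.

**Stage k.** Draw $\theta_1,\dots,\theta_n$ independently from $g^{(k-1)}$, and let $w_i=f(\theta_i)/g^{(k-1)}(\theta_i)$. Find the largest $\tau>0$ for which the numbers

$$u_i=\min(w_i^{\alpha_k}/\tau,\;1) \tag{3}$$

sum to $m$. Define

$$\hat E^{(k)}h=\frac1m\sum_{i=1}^nu_i\,h(\theta_i). \tag{4}$$

Let $g^{(k)}$ be the normal density with mean $\hat E^{(k)}\theta$ and second moment matrix $\hat E^{(k)}\theta\theta'$. If there is no such $\tau$, or the covariance is singular, put $g^{(k)}=g^{(k-1)}$.

**Conclusion.** Report $g^{(S)}$ and $\hat E^{(S)}\varphi$.

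We call this Tempered Adaptive Importance Sampling (TAIS). The cap in (3) prevents any draw from carrying more than $1/m$ of the total weight. It has no effect if no draw would do so anyway.

### 2.2 The Schedule of Exponents

Let $\Delta\ge1$ be a number such that

$$P_{g^{(0)}}\big(w\ge Ze^{-\Delta}\big)\ge\tfrac12. \tag{5}$$

One may take $\Delta=2KL(g^{(0)},\pi)+1$ when this is finite. Indeed, the positive part of $\log(w/Z)$ has mean at most $1/2$, and Markov's inequality applies to the negative part.

Choose a final exponent $\bar\alpha\in[1/2,1)$, with odds $\bar\rho$, and a number $d\ge\max(1,D^*_{\bar\alpha})$. Set

$$\rho_1=1/\Delta,\qquad \rho_{k+1}=\min\{\bar\rho,\ \rho_k(1+c_0\alpha_k^3/d)\},\qquad\alpha_k=\frac{\rho_k}{1+\rho_k}, \tag{6}$$

where $c_0$ is an absolute constant fixed in the proof of Theorem 3.2. Doubling $\rho$ takes at most $Cd\max(1,\rho^{-3})$ stages. Hence the first stage $S_0$ with $\rho_k=\bar\rho$ satisfies

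$$S_0\le Cd(\Delta^3+\log\bar\rho). \tag{7}$$

The dimension enters (7) only through $\Delta$ and $d$.

### 2.3 The Calculations in TAIS

A stage requires $n$ evaluations of $f$, one sort of the weights, and $O(np^2+p^3)$ further operations. No derivatives are used, and only the draws of the current stage are stored. The scheme is unchanged when $f$ is multiplied by a constant, and it commutes with affine changes of variable.

### 2.4 Discussion and Comparison with Other Adaptive Schemes

#### 2.4.1 Schemes with Transformed Weights

The ingredients of TAIS are known. Ionides (2008) truncated the weights, and Koblents and Míguez (2015) used tempered or clipped weights in an adaptive scheme; see also Korba and Portier (2022) and Aufort, Pudlo and Burgarella (2022).

Matching the moments of $\pi^\alpha g^{1-\alpha}$ appears in Minka (2005). That it decreases $D_\alpha$ was shown by Daudel, Douc and Roueff (2023) and by Guilmeau, Chouzenoux and Elvira (2022). The convergence results of the latter paper, and of Bertholom, Douc and Roueff (2024), concern stationary points, local behavior, or targets belonging to the approximating family. To our knowledge, global convergence for all log-concave targets is new, as are the cost bounds below.

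#### 2.4.2 Other Finite Sample Bounds

Akyildiz and Míguez (2021) give rates for stochastic gradient minimization of the variance of the weights. Their constants involve moments of the raw weights over a compact parameter set, and these can be exponential in $p$. Beh, Shadmi and Simatos (2023) obtain polynomial sample sizes for cross-entropy schemes when the target is a normal density restricted to an event whose probability is bounded below.

Lambert et al. (2022) fit a normal density to a smooth, strongly log-concave target using derivatives. They minimize $KL(g,\pi)$, which is not the divergence that governs Importance Sampling. Finally, Markov chain methods integrate every well-presented log-concave function in polynomial time (Lovász and Vempala, 2006). We do not improve on those methods. Our subject is what independent draws and moment matching can do.

### 2.5 Examples

#### 2.5.1 Example 1

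Let $\pi=N(0,I)$ and $g^{(0)}=N(\mathbf 1,I)$, so that each coordinate starts one standard deviation from its mean. For $p\ge2$ one may take $\Delta=p/2$. Ordinary Importance Sampling needs about $e^{p/2}$ draws. By Theorem 3.3, TAIS reaches any fixed accuracy with $O(p^8)$ draws, up to logarithms. Pooling raw weights does worse than not adapting at all.

**Proposition 2.1** *In this example, run the scheme of Oh and Berger (1989) with normal importance functions, matching the mean and covariance of all past draws under their raw weights. Let the first stage have size $n_1$ with $p<n_1\le\exp(p^{1/4})$, and let later sizes be arbitrary. With probability tending to one as $p\to\infty$, every covariance estimate based on at most $e^p$ draws has trace at most 1. The true trace is $p$.*

Proof. See the appendix. □

#### 2.5.2 Example 2

Let $f$ be the indicator of a convex body lying between the balls of radii $r$ and $R$ about the origin, and let $g^{(0)}=N(0,r^2I/2p)$. A draw falls in the inner ball with probability at least $1/2$, and comparison with the volume of the outer ball gives (5) with $\Delta=p\log(3R/r)$. The ratio $R/r$ thus enters the cost only through its logarithm. The value of $d$ depends on the shape of the body, and can be of order $p$.

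#### 2.5.3 Example 3

The number of stages must grow with $\Delta$. Take $p=1$, $\pi=N(0,1)$ and $g^{(0)}=N(0,e^{-2\Delta})$, which satisfies (5). With probability at least $1/2$, all $nS$ standardized draws have square at most $2\log(4nS)$. Whatever weights are used in (4), no stage then multiplies the variance by more than this number. Reaching variance $1/2$ requires $S\ge(2\Delta-\log2)/\log\{2\log(4nS)\}$.

## 3 Convergence

### 3.1 Notations and Assumptions

A *quadratic* is a polynomial of degree at most two, and $\|\cdot\|$ is the Frobenius norm. A density and its measure have the same symbol. For a density $q$, let $g_q$ be the normal density with the same mean and covariance. Given $\alpha$ and $g\in\mathcal G$, define

$$\nu=\frac{\pi^\alpha g^\beta}{\int\pi^\alpha g^\beta},\qquad G_\alpha(g)=D_\alpha(g)-D_\alpha^*.$$

The *exact iteration* replaces $g$ by $g_\nu$. Also put

$$\gamma(q,g)=\sup\{E_qQ-E_gQ:\ Q\text{ quadratic},\ Var_gQ=1\}.$$

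If $g=N(0,I)$, with coordinates $z$, and $H$ is symmetric, then $Var_g(z'Hz+b'z)=2\|H\|^2+|b|^2$. Consequently

$$\gamma^2(q,g)=|E_qz|^2+\tfrac12\|E_qzz'-I\|^2. \tag{8}$$

We use three assumptions.

**Assumption I:** $f$ is log-concave and $0<Z<\infty$. In particular, $f$ is bounded.

**Assumption II:** $\Delta\ge1$ satisfies (5), and the exponents follow (6).

**Assumption III:** For some set $B$ and numbers $K\ge1$, $\zeta\ge0$, we have $\int_B\pi^2/g^*\le K$ and $\pi(B^c)\le\zeta$.

Assumption III is needed only in Theorem 3.3. With $B=R^p$ it says that the weights of $g^*$ have relative second moment at most $K$. The exceptional set admits targets for which that moment is infinite because of remote tails.

We quote three results about log-concave probability measures $\mu$.

**(R1)** (Klartag, 2023.) Suppose $\mu$ has density $\exp\{-W(z)-\beta|z|^2/2\}$ with $W$ convex, and covariance at most $LI$. Then $Var_\mu h\le(L/\beta)^{1/2}E_\mu|\nabla h|^2$ for smooth $h\in L^2(\mu)$.

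**(R2)** (Paouris, 2006.) If $\mu$ on $R^q$ has mean zero and identity covariance, then $\mu(|z|\ge Cy\sqrt q)\le e^{-y\sqrt q}$ for $y\ge1$.

**(R3)** (Carbery and Wright, 2001.) For a nonzero quadratic $Q$ and $t>0$, $\mu\{|Q|\le t(E_\mu Q^2)^{1/2}\}\le Ct^{1/2}$. Thus $\mu(|Q|\le y)\ge1/2$ implies $E_\mu Q^2\le Cy^2$.

### 3.2 The Exact Iteration

The first two lemmas collect standard facts.

**Lemma 3.1** *Let $g,g_1,g_2\in\mathcal G$, and suppose that $KL(g_1,g)\le5$ or $\gamma(g_1,g)\le1/4$.*

*(i) In coordinates where $g=N(0,I)$, the mean of $g_1$ has norm at most $C$ and its covariance has eigenvalues in $[c,C]$. The numbers $KL(g_1,g)$, $KL(g,g_1)$, $\gamma^2(g_1,g)$ and $\gamma^2(g,g_1)$ agree up to absolute factors.*

*(ii) $KL(g,g_2)\le C\{KL(g_1,g)+KL(g_1,g_2)\}$.*

Proof. Let $g_1=N(a,\Gamma)$, where $\Gamma$ has eigenvalues $s_i$. Then $2KL(g_1,g)=|a|^2+\sum(s_i-1-\log s_i)$. By this formula or by (8), either hypothesis bounds $|a|$ and confines the $s_i$ to $[c,C]$. The same formulas, used in both directions, show that all four numbers are comparable to $|a|^2+\|\Gamma-I\|^2$.

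For (ii), let $Q=\log(g_1/g_2)$ and $x=KL(g_1,g_2)$. In coordinates where $g_1=N(0,I)$ and $g_2=N(b,P^{-1})$,

$$2x=b'Pb+\operatorname{tr}(P-I)-\log\det P,\qquad Var_{g_1}Q=\tfrac12\|P-I\|^2+|Pb|^2\le C(x+x^2).$$

Hence $KL(g,g_2)=KL(g,g_1)+E_gQ\le KL(g,g_1)+x+C\gamma(g,g_1)(\sqrt x+x)$. Now apply (i). □

**Lemma 3.2** *For $g,g_1\in\mathcal G$:*

*(i) $D_\alpha(g)$ is nondecreasing in $\alpha$, and $D_\alpha(g)/\rho$ is nonincreasing.*

*(ii) $D_\alpha(g_1)\le D_\alpha(g)-KL(g_\nu,g)+KL(g_\nu,g_1)$. In particular, $KL(g_\nu,g)\le G_\alpha(g)$.*

*(iii) $KL(\nu,\pi)\le D_\alpha(g)/\rho$, and $\nu(\nu/g>t)\le(e^{D_\alpha(g)}/t)^{1/\rho}$ for $t>0$.*

Proof. We have $D_\alpha=-\beta^{-1}\log E_\pi(g/\pi)^\beta$ and $D_\alpha/\rho=-\alpha^{-1}\log E_g(\pi/g)^\alpha$, so (i) is the monotonicity of power means. By Jensen's inequality,

$$D_\alpha(g)-D_\alpha(g_1)=\beta^{-1}\log E_\nu(g_1/g)^\beta\ge E_\nu\log(g_1/g).$$

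The last integrand is quadratic, so $\nu$ may be replaced by $g_\nu$. This gives (ii). Part (iii) follows from Markov's inequality and the identities

$$\alpha KL(\nu,\pi)+\beta KL(\nu,g)=\beta D_\alpha(g),\qquad E_\nu(\nu/g)^{1/\rho}=e^{D_\alpha(g)/\rho}.\qquad\square$$

The next lemma is where log-concavity is used most essentially. Its proof follows the $L^2$ argument of Cordero-Erausquin, Fradelizi and Maurey (2004) for the (B) conjecture, with (R1) in place of the usual Poincaré inequality.

**Lemma 3.3** *Under Assumption I, let $g=N(0,I)$. Suppose $\nu$ has mean $a$ and covariance at most $LI$, and put $s=(\beta L)^{1/2}$. Then, for symmetric $H$ and $Q=(z-a)'H(z-a)+b'z$,*

$$\beta\,Var_\nu Q\le|b|^2+\frac{4s}{1+s}L\|H\|^2. \tag{9}$$

Proof. Write $\nu\propto e^{-U}$, where $U=W+\beta|z|^2/2$ and $W$ is convex and bounded below. We may assume $W$ is smooth. Otherwise, approximate it almost everywhere by smooth convex functions with a common lower bound; all moments then converge by dominated convergence.

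Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla U\cdot\nabla u$. The functions $\mathcal Lu$, for smooth compactly supported $u$, are dense among the mean zero functions in $L^2(\nu)$, and

$$E_\nu(\mathcal Lu)^2=E_\nu\|\nabla^2u\|^2+E_\nu(\nabla u)'\nabla^2U\,\nabla u$$

(Cordero-Erausquin, Fradelizi and Maurey, 2004). Integration by parts therefore gives

$$Var_\nu Q\le\sup_u E_\nu\{2\nabla Q\cdot\nabla u-\|\nabla^2u\|^2-\beta|\nabla u|^2\}.$$

Write $\nabla u=v+V$, with $v$ constant and $E_\nu V=0$. By (R1), $E_\nu\|\nabla^2u\|^2\ge(\beta/s)E_\nu|V|^2$. Since $\nabla Q=b+2H(z-a)$, the expectation is at most

$$\{2b'v-\beta|v|^2\}+E_\nu\{4V'H(z-a)-\beta(1+1/s)|V|^2\}\le\frac{|b|^2}\beta+\frac{4E_\nu|H(z-a)|^2}{\beta(1+1/s)}.$$

Finally, $E_\nu|H(z-a)|^2\le L\|H\|^2$. □

**Theorem 3.1** *Under Assumption I, for every $\alpha\in(0,1)$ the function $D_\alpha$ has exactly one stationary point in $\mathcal G$. This point is its global minimizer and the only solution of $g_\nu=g$. Moreover, for every $g\in\mathcal G$,*

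$$KL(g_\nu,g)\ge c\,\alpha^2\min\{\alpha,\ G_\alpha(g)\}. \tag{10}$$

Proof. See the appendix. □

**Corollary 3.1** *Under Assumption I, the exact iteration converges to the minimizer from every $g\in\mathcal G$. For $0<\delta<1$, it achieves $G_\alpha\le\delta$ within $C\{\alpha^{-3}G_\alpha(g)+\alpha^{-2}\log(2/\delta)\}$ steps.*

Proof. By Lemma 3.2(ii), each step reduces $G_\alpha$ by at least the right side of (10). The sublevel sets of $D_\alpha$ are compact, as shown in the proof of Theorem 3.1, so the iterates converge to the unique minimizer. □

### 3.3 Finite Samples

Fix a measurable $\varphi$ with values in $[0,1]$ and a probability $\eta\in(0,1)$. Put $\ell=\log(epmS/\eta)$.

**Lemma 3.4** *Under Assumption I, consider one stage with importance function $g$ and exponent $\alpha$. Suppose that $KL(g_\nu,g)\le4$, that $\nu(\nu/g>n/2m)\le\omega$, and that*

$$\chi=\frac\omega\beta+\frac{p^2\ell^5}m\le c.$$

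*With probability at least $1-\eta/S$, the outputs $\hat g$ and $\hat E\varphi$ of the stage satisfy*

$$KL(g_\nu,\hat g)+|\hat E\varphi-E_\nu\varphi|^2\le C\chi.$$

Proof. See the appendix. □

**Theorem 3.2** *Suppose Assumptions I and II hold, with $\bar\rho\ge1$ and $d\ge\max(1,D^*_{\bar\alpha})$. Let $0<\delta<1$, and let*

$$S\ge S_0+C\log(2/\delta),\qquad m\ge Cp^2\ell^5(\Delta^3+\delta^{-1}),\qquad n\ge m\,e^d\,(C\bar\rho/\delta)^{\bar\rho}.$$

*Then, with probability at least $1-\eta$,*

$$D_{\bar\alpha}(g^{(S)})\le D^*_{\bar\alpha}+\delta,\qquad|\hat E^{(S)}\varphi-E\varphi|\le\delta^{1/2}+(3d/\bar\rho)^{1/2}.$$

Proof. See the appendix. □

For fixed $\bar\alpha$ and $\delta$, the total number of draws is $O(p^2\Delta^6de^d)$ up to logarithms. The exponential factor may be compared with the lower bound of section 1.2. Theorem 3.2 covers every log-concave $f$, but its cost grows quickly as $\bar\alpha\to1$. Assumption III removes this defect.

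**Theorem 3.3** *There are absolute constants $C_1$ and $C$ with the following property. Let $0<\varepsilon<1$. Suppose Assumptions I–III hold with $\zeta\le(\varepsilon/2K)^C$, $d=\log(eK)$ and $\bar\rho=C_1d^3/\varepsilon^2$. Let*

$$S\ge S_0,\qquad m\ge Cp^2\ell^5(\Delta^3+\varepsilon^{-2}),\qquad n\ge m\,(2K/\varepsilon)^C.$$

*Then, with probability at least $1-\eta$, for all $S_0\le k\le S$,*

$$KL(g^*,g^{(k)})\le\varepsilon^2,\qquad|\hat E^{(k)}\varphi-E\varphi|\le\varepsilon.$$

Proof. See the appendix. □

Thus $p^2\Delta^6(2K/\varepsilon)^C$ draws suffice, up to logarithms. By Lemma 3.1, the first conclusion gives the mean and covariance of $\pi$ to within $C\varepsilon$, in the Euclidean and Frobenius norms of the standardized coordinates. The bound for $E\varphi$ persists if the stages from $S_0$ onward are pooled.

## 4 Conclusions and Generalizations

For log-concave densities, the cost of Importance Sampling with normal importance functions has two sources. One is the distance of $\pi$ from the normal family, which no adaptation removes. The other is the distance of $g^{(0)}$ from $\pi$. Without adaptation, or with pooled raw weights, the second can cost exponentially many draws. With tempered and capped weights it costs a polynomial in $p$ and $\Delta$.

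The results have limits. The schedule needs upper bounds $\Delta$ and $d$, and we have not analyzed exponents chosen from the observed weights. The constants and powers have not been optimized, so the stated sample sizes are not practical recommendations. The number of stages needed lies between roughly $\Delta$ (Example 3) and $\Delta^3$. Nothing is claimed for multimodal $f$, or for multivariate $t$ importance functions, to which Lemma 3.3 does not apply.

## APPENDIX

### Proof of Theorem 3.1

Write $g_\lambda=\exp\{\lambda'\xi-\psi(\lambda)\}$, where $\xi$ lists the monomials of degrees one and two and $\lambda$ ranges over an open convex set. Since $\pi$ is bounded,

$$D(\lambda)=D_\alpha(g_\lambda)=\psi(\lambda)-\beta^{-1}\log\int\pi^\alpha e^{\beta\lambda'\xi}$$

is smooth, and

$$\nabla D=E_g\xi-E_\nu\xi,\qquad\nabla^2D=Cov_g\xi-\beta\,Cov_\nu\xi. \tag{11}$$

So the stationary points are the solutions of $g_\nu=g$. With $J=\nabla^2\psi=Cov_g\xi$, the number $\gamma=\gamma(\nu,g)$ satisfies $\gamma^2=(\nabla D)'J^{-1}\nabla D$.

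**i). Claim:** The sublevel sets of $D$ are compact.

Proof: Let $g_j$ leave every compact set. Along a subsequence, either $g_j$ gives mass tending to zero to every ball, or the least eigenvalue of its covariance tends to zero. In both cases there are sets $A_j$ with $g_j(A_j)\to1$ and $\pi(A_j)\to0$. They are complements of slowly growing balls in the first case and thin slabs in the second. By Hölder's inequality, $\int\pi^\alpha g_j^\beta\le\pi(A_j)^\alpha+g_j(A_j^c)^\beta\to0$.

**ii). Claim:** Take coordinates with $g=N(0,I)$, and suppose $\gamma\le\alpha/4$. Write a quadratic, up to a constant, as $Q=(z-a)'H(z-a)+b'z$, where $a=E_\nu z$. Put

$$X=\alpha^2|b|^2+\alpha\|H\|^2,\qquad Y=|b|\,\|H\|+\|H\|^2.$$

Then

$$Var_gQ-\beta Var_\nu Q\ge X/56-4\gamma Y. \tag{12}$$

Proof: By (8), Lemma 3.3 applies with $L=1+2\gamma\le3/2$. Here $s^2=\beta L\le1-\alpha/2$, so

$$\frac{4s}{1+s}=2-\frac{2(1-s^2)}{(1+s)^2}\le2-\frac\alpha4.$$

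Consider the quadratic form $F(b,H)=|b|^2+2L\|H\|^2-\beta Var_\nu Q$. By (9), $F(b,H)\ge\alpha\|H\|^2/4$, so $F$ is nonnegative. From its definition, $F(b,0)\ge(1-\beta L)|b|^2\ge\alpha|b|^2/2$ and $F(0,H)\le3\|H\|^2$. Therefore

$$\frac\alpha2|b|^2\le F(b,0)\le2F(b,H)+2F(0,H)\le\frac{26}\alpha F(b,H).$$

The two lower bounds on $F$ give $X\le56F(b,H)$. Finally, $|a|\le\gamma$, so

$$Var_gQ=|b-2Ha|^2+2\|H\|^2\ge|b|^2+2L\|H\|^2-4\gamma Y.$$

This proves (12).

**iii). Claim:** There is exactly one stationary point.

Proof: By (11), and (12) with $\gamma=0$, every stationary point is a nondegenerate local minimum. Consider the flow

$$d\lambda/dt=v=-J^{-1}\nabla D,\qquad\text{along which}\quad dD/dt=-\gamma^2.$$

Each stationary point is asymptotically stable for this flow, so its basin of attraction is open. By i), every trajectory remains in a compact set. Since $\int\gamma^2dt<\infty$, it has a stationary limit point, and hence converges to that point. The basins are thus disjoint open sets covering a connected space, and there is only one. By i) the minimum of $D$ is attained, necessarily at this stationary point.

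**iv). Claim:** If $\gamma\le\alpha^{3/2}/2000$, then $G_\alpha(g)\le224\gamma^2/\alpha^2$.

Proof: Let $Q=v'\xi$, so that $Var_gQ=\gamma^2$. Differentiating $\gamma^2=(\nabla D)'J^{-1}\nabla D$ along the flow gives

$$\frac{d\gamma^2}{dt}=-2(Var_gQ-\beta Var_\nu Q)-\kappa_3, \tag{13}$$

where $\kappa_3$ is the third derivative of $\psi$ in the direction $v$, that is, the third cumulant of $Q$ under $g$. These quantities are affine invariant, so at each time we may use the coordinates of ii).

With $\tilde b=b-2Ha$, we have $\kappa_3=6\tilde b'H\tilde b+8\operatorname{tr}H^3$. Also $|\tilde b|\le\gamma$, $\|H\|\le\gamma$ and $|\tilde b|\le|b|+\|H\|$. It follows that

$$|\kappa_3|\le14\gamma Y,\qquad\gamma^2\le4X/\alpha^2.$$

Moreover $Y\le\frac32\alpha^{-3/2}X$. So, by (12) and (13), whenever $\gamma\le\alpha^{3/2}/2000$,

$$\frac{d\gamma^2}{dt}\le-\frac X{28}+22\gamma Y\le-\frac X{56}\le-\frac{\alpha^2\gamma^2}{224}.$$

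The condition on $\gamma$ therefore persists, and $\gamma^2$ decays exponentially. By iii), $G_\alpha(g)=\int_0^\infty\gamma^2dt$, which proves the claim.

Claim iv) shows that $\gamma^2\ge c\alpha^2\min\{\alpha,G_\alpha(g)\}$ for every $g$. By Lemma 3.1(i), $KL(g_\nu,g)\ge c\min(\gamma^2,1)$. These two bounds give (10). □

### Proof of Lemma 3.4

Take $g=N(0,I)$. By Lemma 3.1, $\nu$ has bounded mean, and its covariance has eigenvalues in $[c,C]$. Let $h=(\varphi,z,zz')$, regarded as a Euclidean vector. By Lemma 3.3, every unit linear functional of $h$ has variance at most $C/\beta$ under $\nu$.

Suppose $0\le j\le1$ is a function with $E_\nu j\ge1-\omega\ge1/2$, and let $\tilde\nu=j\nu/E_\nu j$. Then $Var_\nu(\tilde\nu/\nu)\le2\omega$, and the Cauchy–Schwarz inequality gives

$$|E_{\tilde\nu}h-E_\nu h|\le C(\omega/\beta)^{1/2}. \tag{14}$$

**i). The exact cap.** Put $r=\nu/g$ and $t=n/m$. Since $r$ is proportional to $w^\alpha$, it may replace $w^\alpha$ in (3). The continuous function $\tau\mapsto E_g\min(r/\tau,1)$ is at most $1/t$ at $\tau=t$, and at least $2(1-\omega)/t\ge3/(2t)$ at $\tau=t/2$. It therefore equals $1/t$ at some $\tau_0\in[t/2,t]$.

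Let $u^0=\min(r/\tau_0,1)$ and $\tilde\nu=tu^0g$. This is a density of the form considered above, with $j=\min(1,\tau_0/r)$. Hence (14) holds, and $\tilde\nu\le2\nu$.

**ii). Truncation.** Let $R=C\sqrt p\,\ell$ and $\bar h=h\,1(|z|\le R)$, so that $|\bar h|\le CR^2$. By (R2), the constant in $R$ can be chosen so that $E_\nu|h-\bar h|\le\eta/(8mS)$. Markov's inequality then shows that, with probability at least $1-\eta/4S$,

$$\sum_i(2r_i/t)\,|h_i-\bar h_i|\le1. \tag{15}$$

Here a subscript $i$ denotes evaluation at the $i$th draw.

**iii). Fluctuations.** By (R2) in one dimension, each coordinate of $h$ has second moment at most $C$ under $\nu$. Thus each coordinate of $\sum u_i^0\bar h_i$ has variance at most $Cm$, and its summands are bounded by $CR^2$. Also $R^2\ell\le C(m\ell)^{1/2}$, because $m\ge p^2\ell^5$. By Bernstein's inequality and a union bound, with probability at least $1-\eta/2S$,

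$$\Big|\sum u_i^0\bar h_i-mE_{\tilde\nu}\bar h\Big|\le Cp(m\ell)^{1/2},\qquad\Big|\sum u_i^0-m\Big|\le C(m\ell)^{1/2},\qquad\sum\min(2r_i/t,1)\ge m. \tag{16}$$

For the last inequality, note that the sum has mean at least $3m/2$.

**iv). The sample cap.** On the event (16), the cap in (3) exists and is at least $t/2$, so $u_i\le2r_i/t$. All the differences $u_i-u_i^0$ have the same sign, and hence $\sum|u_i-u_i^0|=|m-\sum u_i^0|$. Now write

$$\sum u_ih_i-mE_{\tilde\nu}h=\sum u_i(h_i-\bar h_i)+\sum(u_i-u_i^0)\bar h_i+\Big(\sum u_i^0\bar h_i-mE_{\tilde\nu}\bar h\Big)-mE_{\tilde\nu}(h-\bar h).$$

By (15), (16) and the choice of $R$, the four terms have norms at most $1$, $CR^2(m\ell)^{1/2}$, $Cp(m\ell)^{1/2}$ and $1$. Together with (14), this gives $|\hat Eh-E_\nu h|^2\le C\chi$.

The mean of $\nu$ is bounded and its covariance has eigenvalues in $[c,C]$. So for small $\chi$ the estimated covariance is nonsingular and $\gamma^2(\hat g,g_\nu)\le C\chi$. Lemma 3.1(i) completes the proof. □

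### Proof of Theorem 3.2

**i). A sufficient condition.** Suppose that, for every exponent $\alpha$ of the schedule and every $g$ with $G_\alpha(g)\le4$,

$$\nu(\nu/g>n/2m)\le\begin{cases}c\beta\alpha^3,&\alpha<\bar\alpha,\\ c\beta\delta,&\alpha=\bar\alpha,\end{cases} \tag{17}$$

with $c$ sufficiently small. We show that (17), the bound on $m$ and the inequality $d\ge\max(1,D^*_{\bar\alpha})$ keep the scheme in the region $G_\alpha\le4$.

By (10), there is an absolute $c_2\in(0,1)$ such that $KL(g_\nu,g)\ge c_2\alpha^3G_\alpha(g)$ whenever $G_\alpha(g)\le4$. Take $c_0=c_2/5$ in (6), and put $G_k=G_{\alpha_k}(g^{(k-1)})$. By (5), $\int\pi^{\alpha_1}(g^{(0)})^{1-\alpha_1}\ge e^{-\alpha_1\Delta}/2$. Hence $G_1\le2(1+\log2)<4$.

Suppose $G_k\le4$. By Lemma 3.2(ii), the hypothesis $KL(g_\nu,g)\le4$ of Lemma 3.4 holds. Since $\alpha_k\ge1/(2\Delta)$, that lemma shows that, with conditional probability at least $1-\eta/S$,

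$$e_k=KL(g_\nu,g^{(k)})+|\hat E^{(k)}\varphi-E_\nu\varphi|^2\le\begin{cases}c_2\alpha_k^3,&k<S_0,\\ c_2\delta/16,&k\ge S_0.\end{cases} \tag{18}$$

Both bounds are at most $c_2\alpha_k^3$. By Lemma 3.2(ii),

$$G_{\alpha_k}(g^{(k)})\le(1-c_2\alpha_k^3)G_k+e_k\le4-3c_2\alpha_k^3. \tag{19}$$

In particular, $D_{\alpha_k}(g^{(k)})\le d+4\le5d$. By Lemma 3.2(i) and (6), passing to $\alpha_{k+1}$ increases this divergence by at most $5c_0\alpha_k^3=c_2\alpha_k^3$, and does not decrease $D_\alpha^*$. Thus $G_{k+1}\le4$. By induction, with probability at least $1-\eta$, both $G_k\le4$ and (18) hold for all $k\le S$.

**ii). The conclusions.** For $k\ge S_0$ the exponent is constant and at least $1/2$. So (18) and (19) give

$$G_{\bar\alpha}(g^{(S)})\le4(1-c_2/8)^{S-S_0+1}+\delta/2\le\delta.$$

At such a stage, $KL(\nu,\pi)\le5d/\bar\rho$ by Lemma 3.2(iii). Pinsker's inequality and (18) then give

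$$|\hat E^{(k)}\varphi-E\varphi|\le\delta^{1/2}+(3d/\bar\rho)^{1/2},\qquad S_0\le k\le S. \tag{20}$$

**iii). Verification of (17).** By Lemma 3.2(iii), the left side of (17) is at most $x^{1/\rho}$, where $x=2e^{d+4}m/n$. If $\rho\le1$ and $x\le e^{-3}$, this is at most $x\rho^3$. So $n\ge Cme^d$ suffices for $\rho<1$. If $1\le\rho\le\bar\rho$, the assumed bound on $n$ gives $x^{1/\rho}\le2e^4\delta/(C\bar\rho)$. This suffices, because $\alpha\ge1/2$ and $\beta\ge1/(2\bar\rho)$. □

### Proof of Theorem 3.3

We verify (17) with $\delta$ a small multiple of $\varepsilon^2$, and then use part i) of the preceding proof. The constant $C_1$ is chosen large first, and the constant $C$ of the statement afterwards.

By Jensen's inequality on $B$,

$$\int_B\pi\,(\pi/g^*)^{-\beta}\ge(1-\zeta)^{1+\beta}K^{-\beta}.$$

Since $\zeta\le1/(8\bar\rho)$, this gives $D^*_{\bar\alpha}\le\log K+1=d$, as required. For $\rho<1$, condition (17) was shown above to follow from $n\ge Cme^d$. From now on, let $1\le\rho\le\bar\rho$ and $G_\alpha(g)\le4$. Then $D_\alpha(g)\le5d$ and $KL(g_\nu,g)\le4$.

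**i). Claim:** If $\rho\ge40d$, then $\gamma^2(\nu,g^*)\le Cd^3/\rho$.

Proof: Let $Q$ be a quadratic with mean 0 and variance 1 under $g^*$. Then $E_\pi Q=0$. Diagonalizing $Q$ shows that $E_{g^*}e^{|Q|/2}\le C$. By the Cauchy–Schwarz inequality and Assumption III,

$$\pi(|Q|>y)\le\zeta+(CKe^{-y/2})^{1/2}\le1/4\qquad\text{for }y=Cd.$$

Lemma 3.2(iii) gives $KL(\nu,\pi)\le5d/\rho$, so Pinsker's inequality yields $\nu(|Q|>y)\le1/2$. Both $\pi$ and $\nu$ are log-concave. By (R3), $E_\pi Q^2+E_\nu Q^2\le Cd^2$. Hence

$$|E_\nu Q|^2\le\int(\sqrt\nu-\sqrt\pi)^2\int Q^2(\sqrt\nu+\sqrt\pi)^2\le Cd^2KL(\nu,\pi)\le Cd^3/\rho.$$

This proves the claim. Fix $C_2$ so that $\rho\ge C_2d^3$ implies $\gamma(\nu,g^*)\le1/4$, and take $C_1\ge C_2$.

**ii). Claim:** For every set $A$ and every $y>0$,

$$\nu(B^c)\le e^{3d}\zeta^{1/2},\qquad\nu(A\cap B)\le e^{3d}g^*(A)^{1/4},\qquad\nu(B\cap\{\nu/g^*>e^y\})\le e^{4d-y/3}. \tag{21}$$

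Moreover, $KL(g,g^*)\le Cd$.

Proof: We have $\nu=e^{\beta D_\alpha(g)}\pi^\alpha g^\beta$, with $\alpha\ge1/2$ and $\beta D_\alpha(g)\le5d/2$. Hölder's inequality gives the first bound in (21). It also gives

$$\int_B\nu^{4/3}(g^*)^{-1/3}=e^{4\beta D_\alpha(g)/3}\int_B(\pi^2/g^*)^{1/3}\,\pi^{(4\alpha-2)/3}\,g^{4\beta/3}\le e^{4d}, \tag{22}$$

since the three exponents are nonnegative and sum to one. The other two bounds follow from (22) by the inequalities of Hölder and Markov.

Let $\nu_0$ be $\nu$ conditioned on $B$. The assumption on $\zeta$ makes $\nu(B^c)/\beta$ smaller than any prescribed absolute constant. Therefore (14) gives $KL(g_{\nu_0},g)\le5$. By Jensen's inequality and (22),

$$KL(g_{\nu_0},g^*)\le KL(\nu_0,g^*)\le3\log\int\nu_0^{4/3}(g^*)^{-1/3}\le Cd.$$

Lemma 3.1(ii) now gives $KL(g,g^*)\le Cd$.

**iii). Claim:** For $y\ge Cd$,

$$\nu(\nu/g>e^{3y})\le e^{3d}\zeta^{1/2}+e^{Cd-cy}+1(\rho<C_2d^3)\,e^{-c\sqrt y}. \tag{23}$$

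Proof: Choose coordinates in which $g=N(0,I)$ and $g^*$ is a product of densities $N(b_i,v_i)$. Then $\log(g^*/g)=\sum q_i(z_i)$, where

$$q_i(z)=\frac{z^2}2-\frac{(z-b_i)^2}{2v_i}-\frac12\log v_i.$$

By ii),

$$\sum_ix_i=2KL(g,g^*)\le Cd,\qquad\text{where}\quad x_i=\frac1{v_i}-1+\log v_i+\frac{b_i^2}{v_i}. \tag{24}$$

If $\rho\ge C_2d^3$, then i) and two applications of Lemma 3.1(i) show that all $v_i$ are at most some absolute constant $C_3\ge2$. Let $T=\{i:v_i>C_3\}$. This set is empty when $\rho\ge C_2d^3$, and by (24) it always has at most $Cd$ elements.

For $i\in T$ we have $q_i\le z_i^2/2$. The marginal of $\nu$ on these coordinates is log-concave, with bounded mean and covariance. Hence (R2) gives

$$\nu\Big(\sum_{i\in T}q_i>y\Big)\le e^{-c\sqrt y}\qquad\text{for }y\ge Cd. \tag{25}$$

For $i\notin T$, put $s=1/(2C_3)$. Then $1-s(v_i-1)\ge1/2$, and direct integration gives

$$\log E_{g^*}e^{sq_i}=-\frac s2\log v_i-\frac12\log\{1-s(v_i-1)\}+\frac{s(1+s)b_i^2}{2\{1-s(v_i-1)\}}\le Cx_i.$$

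For the inequality, note that the sum of the first two terms vanishes to second order at $v_i=1$ and grows only logarithmically as $v_i\to0$. By independence and (24), $g^*(\sum_{i\notin T}q_i>y)\le e^{Cd-sy}$.

If $\nu/g>e^{3y}$, then one of $\log(\nu/g^*)$, $\sum_{i\in T}q_i$ and $\sum_{i\notin T}q_i$ exceeds $y$. Combining the last bound with (21) and (25) proves (23).

**iv). Conclusion.** Take $y=C\log(2K/\varepsilon)$ with $C$ large. The first two terms of (23) are then smaller than any prescribed absolute multiple of $\varepsilon^2/\bar\rho$. The third term occurs only when $\rho<C_2d^3\le\bar\rho$, and is then smaller than any prescribed absolute multiple of $1/(C_2d^3)$. Since $\beta\ge1/(2\rho)$ and $\alpha\ge1/2$, condition (17) holds as soon as $n\ge2me^{3y}$. The assumption on $n$ guarantees this.

Hence, with probability at least $1-\eta$, the bounds (18) and (20) hold for all $S_0\le k\le S$. At such a stage, Lemma 3.1, claim i) and (18) give

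$$KL(g^*,g^{(k)})\le C\{KL(g_\nu,g^*)+KL(g_\nu,g^{(k)})\}\le C(d^3/\bar\rho+\delta).$$

Taking $C_1$ large and $\delta/\varepsilon^2$ small makes this at most $\varepsilon^2$, and makes (20) at most $\varepsilon$. □

### Proof of Proposition 2.1

Normalize $f$ so that $Z=1$. Write each draw as $\mu+\Sigma^{1/2}z$, where $(\mu,\Sigma)$ are the current parameters and the vectors $z$ are independent standard normal. Since $P(|z|^2>5p)\le(5e^{-4})^{p/2}=o(e^{-p})$, we may assume $|z|^2\le5p$ for the first $e^p$ draws.

In the first stage, $\log w_i=-p/2+\sqrt p\,x_i$, with the $x_i$ independent standard normal. Given the second largest $x_i$, the largest is a normal variable conditioned to exceed it. The normal hazard rate at $x$ is at most $x^++1$. So the two largest values differ by less than $p^{-1/6}$ with probability at most $p^{-1/6}\{(2\log n_1)^{1/2}+2\}$, which tends to zero.

Thus, with probability tending to one, some first stage draw $\theta_*$ has weight $w_*\ge e^{-p/2}$, and the other first stage weights sum to at most $w_*\exp(p^{1/4}-p^{1/3})$. Consider the pooled quantity

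$$M=\frac{\sum w_i|\theta_i-\theta_*|^2}{\sum w_i}=\operatorname{tr}\Sigma+|\mu-\theta_*|^2.$$

All first stage draws lie within $(20p)^{1/2}$ of $\theta_*$. While $M\le1$, later draws do so too. Also $\det\Sigma\le p^{-p}$ in that case, so for large $p$ each later weight is at most $p^{-p/2}e^{5p/2}\le e^{-2p}w_*$. By induction on the stages,

$$M\le20p\{\exp(p^{1/4}-p^{1/3})+e^{-p}\}\le1$$

throughout the first $e^p$ draws, for large $p$. □
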